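\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}

\begin{document}
\title{Confining the Curse of Correlation in Security Games:\\ Correlation Decay for Patrols over Any Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An attacker who sees whether one target is protected may learn about many others. Xu, Dughmi, Tambe and Noronha called this the \emph{curse of correlation} and proposed maximum-entropy strategies as a remedy for spatio-temporal security games. We show that this remedy can fail completely, and we give one with a guarantee. From any fractional plan for $k$ patrollers, we sample in polynomial time a schedule under which any $r$ \emph{pairwise separated} targets are within total variation $\delta$ of being covered independently with their planned probabilities. Two targets are separated if $k\ge D$ and every path between them meets, in expectation, at least $D$ out of $k$ independent patrollers following the plan. Here $D=\tilde O(r^3/\delta^2)$ does not depend on the map, the horizon or $k$, and $D=\Omega(1/\delta)$ is necessary. With other parameters, the same algorithm ensures that no event of probability at least $2^{-b}$ lowers coverage by $\delta$ on more than $\mathrm{poly}(b/\delta)$ targets per time step. Finally, when there are no movement constraints, we show that suitably calibrated maximum-entropy strategies are exactly optimal for the worst-case coverage of unmonitored targets.
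\end{abstract}

\section{Introduction}
In a spatio-temporal security game, a defender moves $k$ patrollers over a map, and each cell at each time is a target. Standard algorithms optimize the probability that each target is covered. Xu, Dughmi, Tambe and Noronha \cite{XDTN} pointed out that this is not enough when the attacker can monitor some targets, because coverage is correlated. They proposed the maximum-entropy strategy with the optimal marginals, expecting it to make targets approximately independent. Their evidence was experimental, together with a theorem of Kahn and Kayll on matchings \cite{KK}. They left the development of other remedies as an open question.

The underlying problem is whether \emph{efficient} patrols can be \emph{decorrelated}. Patrollers who move independently create little correlation, but they collide and can waste a $1/e$ fraction of the coverage. Patrollers who avoid collisions must be coordinated, and coordination can carry information across the whole map and the whole horizon.

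This paper makes three contributions. First, we show that maximum entropy can itself create such long-range correlation (Theorem \ref{thm:fail}). Second, and this is our main result, we prove that the correlation caused by coordination can be made local in every spatio-temporal game (Theorem \ref{thm:main}). After changing each marginal by at most $\delta$, any few targets that are pairwise well separated are nearly independent. Separation is measured by the patrol traffic between the targets, and the amount needed is independent of the size of the game. The same algorithm bounds the number of targets per time step that an arbitrary leak can compromise (Theorem \ref{thm:any}). Third, without movement constraints, we determine exactly which positive coverage levels can be guaranteed on unmonitored targets, and show that maximum-entropy strategies attain them (Theorem \ref{thm:exact}).

\vspace{2mm}
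\noindent{\bf Related Work.} Leakage in security games was introduced in \cite{Xu15}, for one monitored target and no movement constraints. That paper treats maximum entropy as a heuristic. For a different sampler, it shows that a target keeps a $\frac{k-2}{k-1}-\frac1e$ fraction of its planned coverage given that the monitored target is covered. Section \ref{sec:exact} improves this to the tight value $1-\frac1k$. Leakage in normal-form games is studied in \cite{Alon}.

The closest results to our main theorem are those of Kahn and Kayll \cite{KK} and Byrka et al.\ \cite{BPRST}. The former prove that distant edges are nearly independent in maximum-entropy matchings whose marginals have slack. The latter obtain near-independence of small sets under a cardinality constraint. We know of no such result for many patrollers over an unbounded horizon, apart from independent path sampling \cite{RT} with its $1/e$ loss. Recent counting algorithms for matroid intersection \cite{OAI,CL} widen the class of maximum-entropy distributions that can be sampled, but Theorem \ref{thm:fail} concerns the distribution itself.

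Our algorithm borrows three ideas. We halve a flow by orienting an Euler partition, as in \cite{Cohen}. We cut long alternating cycles, as Chekuri, Vondr\'ak and Zenklusen \cite{CVZ} do to obtain concentration for matchings (see also \cite{Bansal}). We balance prefix sums by pairing, as in the classical bound for two permutations \cite{Spencer}. The new difficulty is that each cut in a patrol strands a patroller or calls for an extra one, so the cost of cutting grows with the horizon. We absorb all cuts into a small reserve of patrollers that is reused throughout, while keeping different pieces nearly independent.

\section{Preliminaries}
We use the model of \cite{XDTN}. The targets are the nodes of a directed graph with $T$ time layers of $N$ cells each, and edges go from one layer to the next. A \emph{route} is a path from the first layer to the last. A pure strategy is the set of targets covered by $k$ routes, which may overlap. We write $Y_v\in\{0,1\}$ for the coverage of target $v$.

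\vspace{1mm}
\noindent{\bf Plans.} A \emph{plan} is a fractional flow of value $k$ from the first layer to the last. A \emph{random route} of the plan picks its starting node, and then each edge, with probability proportional to the flow. For a set $S$ of targets let
\[
f(S)=k\cdot\Pr(\text{a random route meets }S).
\]
Then $f_v=f(\{v\})$ is the flow through $v$, and $x_v=\min\{1,f_v\}$ is its \emph{planned coverage}. The average flow of any mixed strategy is a plan whose $\mathbf x$ dominates that strategy's marginals. Conversely, by integrality of flows, one can efficiently sample $k$ routes that visit each $v$ either $\lfloor f_v\rfloor$ or $\lceil f_v\rceil$ times, with mean $f_v$. This \emph{plain rounding} implements $\mathbf x$ exactly. So solving the game without leakage amounts to choosing a plan.

\vspace{1mm}
\noindent{\bf Separation.} The \emph{plan graph} is the undirected graph of edges with positive flow. Its paths may go both forward and backward in time.

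\begin{definition}
The \emph{separation} $\kappa(u,v)$ of distinct targets is the minimum of $k$ and of $f(\gamma)$ over all paths $\gamma$ from $u$ to $v$ in the plan graph.
\end{definition}

Ordinary distance would be the wrong notion. If the graph consists of disjoint tracks, the two ends of a track have the same status under every strategy, however long the track is. Their separation is just the flow on that track. Proposition \ref{prop:dist} gives conditions under which large distance does imply large separation.

\section{The Curse of Correlation Survives Entropy Maximization}

\subsection{Predicting a Distant Target from One Cell}
\begin{theorem}\label{thm:fail}
Let $k\ge3$ be odd and $s\ge3k^2$. There is a game with $k$ patrollers, a plan with $\mathbf x\equiv1/2$, and targets $u,v$ that are $s$ time steps apart with $\kappa(u,v)\ge k/4$, such that the maximum-entropy implementation of $\mathbf x$ has $\Pr(Y_u=Y_v)\ge0.99$.
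\end{theorem}
\begin{proof}
Take cells $1,\dots,2k$ and layers $0,\dots,3s$, forming three phases of $s$ steps. In phases 1 and 3 the cells are grouped as $\{1,\dots,k+1\}$ and $\{k+2,\dots,2k\}$. In phase 2 they are grouped as $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. In each step a patroller may move to any cell of its current group. The plan starts uniformly and moves uniformly. Let $u$ and $v$ be cell $k+1$ in layers $s$ and $2s$.

A path from $u$ to $v$ meets every layer between them, so it has nodes in one phase-2 group in at least $k$ of those layers. A random route is in that group with probability $1/2$, and its positions there are independent and uniform. Hence $\kappa(u,v)\ge\frac k2(1-\frac1e)\ge\frac k4$.

Every implementation of $\mathbf x$ covers exactly $k$ cells in each layer. The pure strategies that do so are the sequences $(S_0,\dots,S_{3s})$ of $k$-sets in which each step preserves the number of covered cells in each group. This family is closed under complementation, so its uniform distribution has marginals $1/2$. That distribution is therefore the maximum-entropy implementation.

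Let $a$ and $a'$ count the cells of $S_s$ and $S_{2s}$ in $\{1,\dots,k+1\}$, and let $h$ be their common count in $\{1,\dots,k\}$. Then $Y_u=a-h$ and $Y_v=a'-h$. Given $S_s$ and $S_{2s}$, the number of completions is
\[
g(a)^s\,g(a')^s\binom kh^{2(s-1)},\qquad\text{where } g(a)=\binom{k+1}{a}\binom{k-1}{k-a}.
\]
Put $a^*=(k+1)/2$. Some pair $(S_s,S_{2s})$ has $a=a'=h=a^*$, which maximizes all three factors. For $a\ne a^*$ we have $g(a)/g(a^*)\le\frac{k-1}{k+3}$. There are at most $16^k$ pairs, so
\[
\Pr(Y_u\ne Y_v)=\Pr(a\neq a')\le16^k\Big(\frac{k-1}{k+3}\Big)^s\le16^ke^{-6k}<0.01.\qedhere
\]
\end{proof}

An attacker who finds $u$ uncovered can thus strike $v$ arbitrarily much later with almost no risk. Maximizing entropy pins the number of patrollers in each group, because an imbalance would cost entropy in every step. Theorem \ref{thm:main} will show that, for large $k$, this correlation is avoidable.

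\subsection{How Much Correlation Is Inevitable?}
\begin{proposition}\label{prop:lower}
Let $0<\delta\le1/20$ and $k\ge1/\delta$. There is a three-layer game and a plan with the following property. Every strategy that covers each target with probability at least $x_v-\delta$ has two targets with $x_u=x_v=1/2$ and $\kappa(u,v)>1/(40\delta)$ such that $Y_u$ predicts $Y_v$ with probability at least $0.9$.
\end{proposition}
\begin{proof}
The middle layer has nodes $1,\dots,2k$ in cyclic order, each with flow $1/2$ and with one predecessor and one successor. Nodes $i$ and $i+1$ share their predecessor if $i$ is odd, and their successor if $i$ is even. So each outer layer has $k$ nodes with flow $1$, padded with isolated cells.

If $Y_i=Y_{i+1}$, their shared outer node is empty or holds at least two patrollers. An outer layer has at most as many nodes of the second kind as of the first. Hence the expected number of $i$ with $Y_i=Y_{i+1}$ is at most $2\cdot2k\delta$. Let $d=\lfloor1/(20\delta)\rfloor$. By averaging, for some $i$ the bits $Y_i,\dots,Y_{i+d}$ alternate with probability at least $1-2\delta d\ge0.9$. Every path from $i$ to $i+d$ contains at least $d+1$ middle nodes, so $\kappa(i,i+d)\ge(d+1)/2$.
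\end{proof}

\section{Efficient Decorrelation for Spatio-Temporal Security Games}

\begin{theorem}\label{thm:main}
For every integer $r\ge2$ and every $0<\delta<1/2$ there is $D=O(r^3\delta^{-2}\log^2(r/\delta))$ with the following property. Given any spatio-temporal game and any plan, one can sample a pure strategy in time $\mathrm{poly}(N,T,k,r,1/\delta)$ such that, for every set $Q$ of at most $r$ targets with pairwise separation at least $D$, the law of $(Y_v)_{v\in Q}$ is within total variation distance $\delta$ of independent Bernoulli variables with means $x_v$.
\end{theorem}

Taking $|Q|=1$ shows that every target keeps its planned coverage up to $\delta$. Proposition \ref{prop:lower} shows that $D=\Omega(1/\delta)$ is necessary. Before the proof we give two consequences.

Suppose an attack on $v$ gives the defender $a_v+\beta_vY_v$, where $0\le\beta_v\le1$. Let $U=\min_v(a_v+\beta_vx_v)$ be the value of the plan without leakage.

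\begin{corollary}
Use Theorem \ref{thm:main} with $r=b+1$. Consider any attacker who adaptively monitors at most $b$ targets and then attacks another, such that on every branch of his decision tree these targets have pairwise separation at least $D$. The defender's expected utility is at least $U-2^b\delta$.
\end{corollary}
\begin{proof}
Fix a branch $\omega$ that ends with an attack on $v$. The variable $\beta_v(x_v-Y_v)\mathbf 1_\omega$ depends on at most $r$ separated targets and takes values in an interval of length $1$. It has mean $0$ under independence, so its true mean is at most $\delta$. Sum over the at most $2^b$ branches.
\end{proof}

For $b=1$, this covers any attacker who strikes at separation at least $D$ from the target he monitored. Next, if coverage is dense and a \emph{single} patroller disperses, separation grows with ordinary distance.

\begin{proposition}\label{prop:dist}
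Suppose $f_v\ge\alpha$ whenever $f_v>0$. Suppose also that a random route visits any two given targets at least $\tau$ layers apart with probability at most $\eta/k$. Then for each integer $j\ge1$, targets at distance at least $j^2\tau$ in the plan graph have separation at least $\min\{k,\ j\alpha/2,\ \alpha^2/(2\eta)\}$.
\end{proposition}
\begin{proof}
Let $\gamma$ join the two targets. If $\gamma$ meets at most $j\tau$ layers, it has $j$ nodes in one layer, so $f(\gamma)\ge j\alpha$. Otherwise it has $j$ nodes that are pairwise at least $\tau$ layers apart. Let $F\ge j\alpha$ be the sum of their flows. Applying Cauchy--Schwarz to the number of these nodes that a random route visits gives $f(\gamma)\ge F^2/(F+j^2\eta)\ge\frac12\min\{j\alpha,\alpha^2/\eta\}$.
\end{proof}

\subsection{Halving a List of Routes}
The algorithm samples many times more routes than needed and then halves their number repeatedly. A halving step has two positive integer parameters, $c$ and $W$. Its input is a list of $q$ routes in the plan graph, visiting each target $v$ exactly $d_v$ times, together with integer \emph{demands} $0\le y_v\le d_v$. Its output is a new list and signs $\sigma_v$, with $\sigma_v=\pm1$ if $y_v$ is odd and $\sigma_v=0$ otherwise. The new demands are $(y_v+\sigma_v)/2$.

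Extend every route to a common source and a common sink, and give each route its own copy of each of its edges. Each visit to a target then has an incoming and an outgoing edge. The step proceeds as follows.

\begin{enumerate}
\item {\bf Join.} At each target $v$, choose $y_v$ of the visits and pair them up. If $y_v$ is odd, call the leftover one the \emph{designated} visit. For two paired visits, join their incoming edges to each other, and their outgoing edges to each other. For every other visit, join its incoming edge to its outgoing edge. Nothing is joined at the source or sink. The joins partition the edges into open and closed trails, called \emph{strands}.

\item {\bf Cut.} Sample $W$ independent random routes of the plan, called \emph{escorts}. A target visited by an escort is \emph{cut}: delete all joins there, and assign it to one escort that visits it. The strands break into \emph{pieces}. Each piece is closed or has two loose ends.

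\item {\bf List.} For each escort, list the loose ends at its assigned targets in time order, putting the ends of incoming edges first at each target. Make one more list of the ends at the source, and one of the ends at the sink.

\item {\bf Orient.} Give each piece an independent uniform \emph{class} in $\{1,\dots,c\}$. Within each list and each class, pair the first end with the second, the third with the fourth, and so on. These pairs link the pieces of a class into paths and cycles. Choose a direction along each of them, and along each closed piece. Then toss one fair coin per class, and reverse all pieces of that class on heads.

\item {\bf Keep.} Keep an edge if its piece traverses it forward in time. For an uncut $v$ with odd demand, set $\sigma_v=+1$ if the incoming edge of its designated visit is kept, and $\sigma_v=-1$ otherwise. For a cut $v$ with odd demand, let $\sigma_v$ be an independent fair sign.

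\item {\bf Rebalance.} Send $c$ units of flow from the source along each escort. At each of its assigned targets, add to its load the number of kept incoming edges minus the number of kept outgoing edges. Decompose the kept edges and the escort loads into the new list of routes.
\end{enumerate}

\begin{lemma}\label{lem:halve}
The step is well defined and has the following properties.
\begin{enumerate}
\item[(a)] The new list has at least $1$ and at most $(q+c)/2+cW$ routes, all in the plan graph. It visits each $v$ at least $(y_v+\sigma_v)/2$ times.
\item[(b)] $\E\sigma_v=0$, and the expected number of new visits to $v$ is $d_v/2+cWf_v/k$.
\item[(c)] If $Q$ has at most $r$ targets with pairwise separation at least $D$, then the nonzero signs on $Q$ are within total variation distance $\binom r2(2e^{-DW/k}+1/c)$ of independent fair signs.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Call a loose end an \emph{arrival} if its oriented piece finishes there, and a \emph{departure} otherwise. The \emph{balance} of a set of ends is its number of arrivals minus its number of departures. Each pair formed in Step 4 has balance zero. A prefix of a list consists of such pairs and at most one further end per class. Therefore
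\begin{equation}\label{eq:prefix}
\text{every prefix of every list has balance in }[-c,c].
\end{equation}

Consider an uncut target $v$. Two joined incoming edges are traversed in opposite time directions, so exactly one is kept. The same holds for two joined outgoing edges. An incoming edge joined to an outgoing edge is kept exactly when that edge is. So flow is conserved at $v$, and at least $(y_v+\sigma_v)/2$ units pass through it.

Consider a cut target $v$. An incoming edge is kept exactly when its end at $v$ is an arrival. An outgoing edge is kept exactly when its end at $v$ is a departure. There are $d_v$ edges of each kind, so the change of load in Step 6 is half the balance of the ends at $v$. The load of an escort is thus always an integer equal to $c$ plus half the balance of a prefix. By \eqref{eq:prefix} it is positive. Step 6 restores conservation at $v$, so we obtain a nonnegative integer flow, which decomposes into routes.

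The kept edges entering a cut target $v$ number $d_v/2$ plus half the balance of their ends. Adding the load of its escort gives $d_v/2+c$ plus half the balance of a prefix. By \eqref{eq:prefix}, this is at least $(d_v+1)/2\ge(y_v+\sigma_v)/2$. Finally, \eqref{eq:prefix} for the source list shows that at most $(q+c)/2$ edges leaving the source are kept. The escorts add exactly $cW$ routes.

(b) Condition on the escorts and the classes. Because of the class coins, each edge is kept with probability $1/2$ and each balance has mean zero. So $\E\sigma_v=0$, and each escort has mean load $c$ on each of its edges. The expected number of escorts through $v$ is $Wf_v/k$.

(c) Let $u,v\in Q$ be distinct and have odd demands. The strands are fixed before the escorts are drawn. If the two designated visits lie on one strand, there are at most two arcs of that strand between them. Each arc is a walk from $u$ to $v$ in the plan graph, so all escorts miss it with probability at most $(1-D/k)^W\le e^{-DW/k}$. If $u$ and $v$ are uncut and their designated visits lie in one piece, then all escorts missed one of these arcs.

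Two different pieces share a class with probability $1/c$. Hence, except with the stated probability, the uncut targets of $Q$ with odd demand have their designated visits in pieces of distinct classes. This event depends only on the escorts and the classes. When it holds, the nonzero signs on $Q$ are determined by distinct fair coins.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:main}}
The full procedure is Algorithm \ref{alg:main}. We first record facts that hold for all its parameters.

\begin{algorithm}[ht]
\caption{Escorted Halving}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A plan, $0<\varepsilon<1/2$, and an integer $c\ge1$ with $k\ge3c/\varepsilon$.
\STATE Let $M=2^\ell$ be the least power of two with $M\ge\varepsilon^{-2}$. Let $W=\lfloor\varepsilon k/(3c)\rfloor$.
\STATE Sample $q_0=\lfloor(1-\varepsilon)Mk\rfloor$ independent random routes. Set $y_v=\min\{d_v,M\}$.
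\STATE Apply the halving step $\ell$ times.
\RETURN the resulting routes, duplicating one of them until there are $k$.
\end{algorithmic}
\end{algorithm}

Note that $W\ge\varepsilon k/(6c)$. By Lemma \ref{lem:halve}(a), the final list is nonempty and has at most
\[
q_0/M+c+2cW\le(1-\varepsilon)k+3cW\le k
\]
routes. So the output is a pure strategy, and it is computed in polynomial time.

Let $z_v=y_v/M$ be the normalized initial demand, and let $X_v$ be the final demand. When $i$ steps remain, the demand lies in $\{0,\dots,2^i\}$. Writing $\sigma_v^{(i)}$ for the sign drawn at that point, we have
\begin{equation}\label{eq:mart}
X_v=z_v+\sum_{i=1}^{\ell}2^{-i}\sigma^{(i)}_v\in\{0,1\},\qquad X_v\le Y_v,\qquad \E X_v=\E z_v.
\end{equation}

We claim that
\begin{equation}\label{eq:err}
\E|z_v-x_v|\le3\varepsilon\qquad\text{and}\qquad\Pr(X_v\ne Y_v)\le3\varepsilon .
\end{equation}
The initial $d_v$ is binomial with parameters $q_0$ and $f_v/k$. If $f_v\le1$, then $d_v/M$ has mean within $2\varepsilon$ of $f_v$ and standard deviation at most $\varepsilon$, and truncation at $1$ only reduces the error. If $f_v>1$, the error is stochastically at most that for $f_v=1$. This proves the first bound. By Lemma \ref{lem:halve}(b), the expected number of visits to $v$ before duplication is at most $(q_0/M+2cW)f_v/k\le f_v$. Hence $\E Y_v\le x_v$. Since $X_v\le Y_v$ and $\E X_v\ge x_v-3\varepsilon$, the second bound follows.

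Now choose
\[
\varepsilon=\frac{\delta}{12r},\qquad c=\Big\lceil\frac{2r^2\ell}{\delta}\Big\rceil,\qquad D=\frac{6c}{\varepsilon}\ln\frac{4r^2\ell}{\delta}.
\]
Since $\ell=O(\log(r/\delta))$, this $D$ has the stated order. If $k<D$, no two targets have separation $D$, and plain rounding proves the theorem. Otherwise $k\ge3c/\varepsilon$, and we run Algorithm \ref{alg:main}.

Fix a set $Q$ as in the theorem. Consider an ideal process that starts from the same demands on $Q$ and uses independent fair signs in every step. Given $\mathbf z$, its outputs are independent, and they are Bernoulli with means $z_v$. Lemma \ref{lem:halve}(c) holds for every input to a step. We can therefore couple the real and ideal processes step by step, so that they ever differ on $Q$ with probability at most
\[
\ell\binom r2\Big(2e^{-\varepsilon D/(6c)}+\frac1c\Big)\le\frac\delta2 .
\]
By \eqref{eq:err}, replacing the means $z_v$ by $x_v$ costs at most $3\varepsilon r$ in total variation, and replacing $X$ by $Y$ costs another $3\varepsilon r$. The total is at most $\delta$. \qed

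\subsection{Arbitrary Leaks}
Theorem \ref{thm:main} does not cover an attacker who monitors several nearby targets, or who obtains information from an insider. For such attackers we bound the number of compromised targets.

\begin{theorem}\label{thm:any}
For $b\ge1$ and $0<\delta<1/2$ there is $m=\mathrm{poly}(b/\delta)$ with the following property. For any game and any plan, one can sample in polynomial time a strategy that covers each $v$ with probability at least $x_v-\delta$. Moreover, for every event $\mathcal E$ of probability at least $2^{-b}$, each layer has fewer than $m$ targets with $\Pr(Y_v=1\mid\mathcal E)<x_v-\delta$.
\end{theorem}
\begin{proof}
Let $\varepsilon=\delta/10$, with $\ell$ as in Algorithm \ref{alg:main}, and put
\[
\Lambda=\ln\frac{(3\ell+1)2^{b+1}}{\delta},\qquad\theta=\frac{\varepsilon^2}{2\Lambda},\qquad c=\Big\lceil\frac6\theta\Big\rceil,\qquad s=\Big\lceil\frac{6c(\Lambda+\ln m)}{\delta\varepsilon}\Big\rceil .
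\]
Choose $m=\mathrm{poly}(b/\delta)$ with $\theta m\ge2s(\Lambda+\ln c)$. This is possible because $s$ is logarithmic in $m$. If $k<3c/\varepsilon$, each layer has fewer than $k/\delta<m$ targets with $x_v>\delta$, so plain rounding suffices. Otherwise run Algorithm \ref{alg:main}. The bound on the marginals follows from \eqref{eq:err}.

Fix a set $Q$ of $m$ targets in one layer, all with $x_v>\delta$. Let $\Delta=\sum_{v\in Q}(x_v-X_v)$. We show that $\Pr(\Delta>5\varepsilon m)\le(3\ell+1)e^{-\Lambda}$.

The initial visit counts in one layer are multinomial, so the $z_v$ for $v\in Q$ are negatively associated and obey Hoeffding's inequality \cite{DR}. With \eqref{eq:err}, this gives $\sum_Q(x_v-z_v)\le4\varepsilon m$ except with probability $e^{-2\varepsilon^2m}\le e^{-\Lambda}$.

Now fix a halving step and its input. Call the designated visit of a target in $Q$ \emph{marked}. Each of the following three statements fails with probability at most $e^{-\Lambda}$, given the preceding ones.
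\begin{itemize}
\item \emph{Each piece has at most $s$ uncut marked visits.} There are at most $m$ runs of $s$ consecutive marked visits along strands. The targets of a run lie in one layer, so they form a set $S$ with $f(S)\ge s\delta$. All escorts miss $S$ with probability at most $e^{-s\delta W/k}\le e^{-\Lambda}/m$.
\item \emph{Each class has at most $\theta m$ uncut marked visits.} This count is a sum of independent terms in $[0,s]$ with total mean at most $\theta m/6$. By the Chernoff bound it exceeds $\theta m$ with probability at most $2^{-\theta m/s}\le e^{-\Lambda}/c$.
\item \emph{$\sum_Q\sigma_v\ge-\varepsilon m$.} Given the escorts and classes, this is a combination of independent fair signs whose squared coefficients sum to at most $\theta m^2$. Hoeffding's inequality gives failure probability at most $e^{-\varepsilon^2/(2\theta)}=e^{-\Lambda}$.
\end{itemize}
If nothing fails, \eqref{eq:mart} gives $\Delta\le5\varepsilon m$. Hence $\Pr(\Delta>\delta m/2)\le\delta2^{-b-1}$.

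Suppose that $m$ targets in one layer have $\Pr(Y_v=1\mid\mathcal E)<x_v-\delta$, and take them as $Q$. Then $\E[\Delta\mid\mathcal E]>\delta m$. Since $\Delta\le m$, we get $\Pr(\Delta>\delta m/2\mid\mathcal E)>\delta/2$. So $\Pr(\Delta>\delta m/2)>\delta2^{-b-1}$, a contradiction.
\end{proof}

\section{Entropy Maximization Is Optimal without Movement Constraints}\label{sec:exact}
Now let there be $n$ targets, and let a pure strategy be any set $S$ of at most $k$ of them, as in \cite{Xu15}. The attacker monitors up to $b$ targets, where $1\le b<k<n$. A mixed strategy \emph{guarantees} $\mathbf y$ if
\[
\Pr(j\in S\mid S\cap O=A)\ge y_j
\]
for every set $O$ of at most $b$ targets, every outcome $A$ of positive probability, and every $j\notin O$. This also covers adaptive monitoring.

For positive weights $\lambda$, the distribution on $k$-sets proportional to $\prod_{j\in S}\lambda_j$ is the maximum-entropy implementation of its own marginals. Every vector in $(0,1)^n$ with sum $k$ is the marginal vector of such a distribution \cite{CDL}, and the weights can be computed efficiently to any precision \cite{Xu15}.

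\begin{theorem}\label{thm:exact}
For $\mathbf y\in(0,1)^n$ the following are equivalent:
\begin{enumerate}
\item[(i)] some mixed strategy guarantees $\mathbf y$;
\item[(ii)] the $n-b$ largest entries of $\mathbf y$ sum to at most $k-b$;
\item[(iii)] some maximum-entropy distribution on $k$-sets guarantees $\mathbf y$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $H$ index the $n-b$ largest entries, and let $L$ index the rest. Clearly (iii) implies (i).

Assume (i). Conditioning on one target at a time gives $\Pr(L\subseteq S)\ge\prod_{j\in L}y_j>0$. On this event at most $k-b$ targets of $H$ are covered, and each $j\in H$ has conditional coverage at least $y_j$. This proves (ii).

Assume (ii). Raise the entries on $H$ to values $y'_j\in[y_j,1)$ with sum $k-b$. Choose weights on $H$ whose distribution on $(k-b)$-subsets of $H$ has marginals $\mathbf y'$. Let $i^*\in H$ have the least weight, and give that weight to every target of $L$. Deploy the distribution with these weights on $k$-subsets of all $n$ targets.

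In the distribution on $t$-subsets of a set $R$, the odds that $j$ is covered are
\[
\lambda_j\,\frac{e_{t-1}(R\setminus j)}{e_t(R\setminus j)},
\]
where $e_t$ is the elementary symmetric polynomial in the weights. By Newton's inequality $e_{t-1}^2\ge e_{t-2}e_t$, these odds are nondecreasing in $t$. They are also nonincreasing in each other weight $\lambda_i$: the derivative has the sign of $e_{t-2}e_t-e_{t-1}^2$, evaluated on $R\setminus\{i,j\}$.

It suffices to consider $|O|=b$, since observing fewer targets averages over such outcomes. Given $S\cap O=A$, the rest of $S$ follows the weighted distribution on $(k-|A|)$-subsets of $R=[n]\setminus O$. Let $j\in H\setminus O$. Lowering the size to $k-b$ cannot increase the coverage of $j$. Neither can raising the weights of $R\setminus j$ to the $n-b-1$ largest weights on $[n]\setminus j$, which are those of $H\setminus j$. So the conditional coverage of $j$ is at least $y_j'$. A target $j\in L$ has the same weight as $i^*$, so by symmetry it is guaranteed $y'_{i^*}\ge y_j$.
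\end{proof}

In particular, $(1-b/k)\mathbf x$ can be guaranteed for every $\mathbf x\in(0,1]^n$ with sum at most $k$. The factor is tight, as $x_j=k/n$ with $n\to\infty$ shows. The recipe is to fit the weights for $k-b$ resources and then deploy them with $k$. This recalibration is needed: if $\mathbf x=(1,\dots,1,\frac12,\frac12)$ has sum $k$, then every exact implementation lets one of the last two targets reveal the other.

\section{Conclusions}
Without movement constraints, calibrated maximum entropy gives the best possible worst-case coverage of unmonitored targets. With movement constraints, maximum entropy can create correlation at unbounded range. Escorted halving confines correlation to a range that is independent of the size of the game.

Several limits remain. The required separation is only known to lie between $\Omega(1/\delta)$ and $\tilde O(1/\delta^2)$ for fixed $r$, and our bound says nothing about pairs of targets when $k<D$. Small separation does not imply that correlation is unavoidable, so we do not claim optimality on each instance. Finally, Theorem \ref{thm:main} requires the monitored targets to be separated from one another. Whether separation from the attacked target alone suffices is open.

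\end{document}
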